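# The limits of safe inference with machine learning-imputed data

Claude

*Autonomous unpublished manuscript*

*Keywords:* Adaptation, lower bounds, missing data, prediction-based inference, pretesting

## Abstract

Regression analyses of biobanks and health records often combine a few gold-standard outcomes with many machine learning (ML) predictions. Gronsbell et al. showed that the Chen–Chen (CC) estimator is then never asymptotically worse than the classical estimator, provided that labels are missing completely at random (MCAR). In a correctly specified generalized linear model, however, the classical estimator also remains valid when labeling depends on the covariates in an unknown way. We determine when the guarantee can be extended to such mechanisms without giving up the gain under MCAR. Suppose that the conditional mean of the prediction has smoothness $s$ in $d$ covariates. With a fixed labeling fraction, the extension is possible if and only if $s>d/4$. Above this threshold, a pretested estimator keeps the entire CC gain. At or below it, every estimator with the extended guarantee is asymptotically equal to the classical estimator, even when the labels are in fact MCAR, both regression models are correct, and the predictions are nearly perfect. More predictions restore the gain at such distributions, but with $n_1$ labels this takes $n_1^{1+d/(4s)}$ of them, and the exponent is sharp.

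## 1 Introduction

When an outcome is costly to measure, an ML model can predict it for a whole cohort, and a labeled subset can be used to correct the predictions [2]. A central aim of such prediction-based (PB) inference is to do no harm relative to the classical analysis of the labeled data alone. Gronsbell et al. [1] obtain this guarantee by adapting the estimator of Chen and Chen [3]. For generalized linear models (GLMs), they also show that CC is at least as efficient as the prediction de-correlated (PDC) estimator [4] when the regressions of both the outcome and the prediction are correctly specified.

These results assume MCAR, and [1] names its removal as an important extension. The classical GLM estimator does not need this assumption. It tolerates covariate-dependent labeling with no model for the labeling probability. An analyst who adopts a PB method thus takes on a new risk, and simulations show that PB methods can lose type I error control where the classical analysis keeps it [5]. We ask whether one estimator can match the classical estimator under all covariate-dependent labeling and match CC when MCAR happens to hold.

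We make three contributions. First, we prove a lower bound over all estimators. If $s\le d/4$ and the sample size is polynomially smaller than $n_1^{1+d/(4s)}$, the first requirement forces an estimator to ignore the predictions, even in the setting most favorable to CC. Second, we construct estimators that meet both requirements in that setting on the other side of either threshold. For a fixed labeling fraction, they need half the smoothness that the usual theory of bias correction asks for when the propensity score is rough. Third, we find the thresholds when only one of the two justifications for CC is present: MCAR, or a correct regression model for the prediction.

Section 2 defines the problem. Section 3 states the lower bounds, and Section 4 gives the matching estimators. Section 5 describes related work and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Problem set-up

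### 2.1 Notation & parameter of interest

We observe $n$ iid copies of $O=(R,RY,Z,X)$. Here $R$ is the labeling indicator, $\hat Y=\hat f(Z)$ is the prediction of a fixed ML model, and $X$ consists of an intercept and a point of $[0,1]^d$. The inverse link $g$ is infinitely differentiable with $g'>0$. Write
$$m(X)=E(\hat Y\mid X),\qquad \epsilon=Y-E(Y\mid X),\qquad \eta=\hat Y-m(X),$$
and let $\Sigma(X)=(\sigma_{kl}(X))$ be the conditional covariance matrix of $(\epsilon,\eta)$.

The nominal labeling fraction $\pi$ may depend on $n$. We assume
$$n_1:=n\pi\to\infty,\qquad \log n/\log n_1\to\nu\in[1,\infty).$$
A fixed $\pi$, as in [1], gives $\nu=1$.

For $s>0$, let $r=\lfloor s\rfloor+1$ and $\kappa=d/(4s)$. For continuous $m$ we use the Hölder–Zygmund norm
$$\|m\|_{(s)}=\|m\|_\infty+\sup_{x,h}|\nabla_h^r m(x)|/|h|^s,$$
where $\nabla_h^r$ is the $r$th difference within the cube. For non-integer $s$, it is equivalent to the usual Hölder norm.

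Fix $L>1$ with $\sup_n\pi<1-1/L$. The model $\mathcal P_n$ consists of the laws satisfying the following conditions.

- **C.1** The covariates have a density $f\in[1/L,L]$, and $|Y|,|\hat Y|\le L$.
- **C.2** $E(Y\mid X)=g(X^\top\beta^*)$ with $|\beta^*|\le L$.
- **C.3** $P(R=1\mid Y,Z,X)=p(X)$, where $\pi/L\le p\le\min(L\pi,1-1/L)$.
- **C.4** $\|m\|_{(s)}\le L$.
- **C.5** The smallest eigenvalue of $\Sigma(X)$ is at least $1/L$.

No smoothness is imposed on $p$ or $f$. The target is $\theta=a^\top\beta^*$ for a fixed $a\ne0$.

Let $\mathcal I_n\subset\mathcal P_n$ be the laws with informative predictions, meaning $\sigma_{12}\ge1/L$. Within it, $\mathcal M_n$ denotes the MCAR laws, for which $p$ is constant. Similarly, $\mathcal S_n\subset\mathcal I_n$ denotes the laws with a correctly specified prediction regression, $m(x)=g(x^\top\gamma^*)$ with $|\gamma^*|\le L$.

### 2.2 Motivation for safe estimation

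Put $w=p(X)/\pi$ and
$$A=E\{w\,g'(X^\top\beta^*)XX^\top\}^{-1},\quad C_{1l}=E(w\sigma_{1l}XX^\top),\quad G=E(w\sigma_{22}XX^\top).$$
The classical estimator $\hat\beta^{\rm lab}$ solves $\sum_iR_iX_i\{Y_i-g(X_i^\top\beta)\}=0$. Uniformly over $\mathcal P_n$,
$$\sqrt{n_1}(\hat\beta^{\rm lab}-\beta^*)=A\,n_1^{-1/2}\sum_iR_iX_i\epsilon_i+o_p(1).\tag{1}$$
Its asymptotic variance is therefore $V^{\rm lab}=AC_{11}A$. Write $\hat\theta^{\rm lab}=a^\top\hat\beta^{\rm lab}$.

For an estimator sequence $\hat\theta$ and classes $\mathcal C_n\subset\mathcal P_n$, define the worst-case relative risk
$$\mathcal R(\hat\theta;\mathcal C)=\sup_{M}\ \limsup_{n}\ \sup_{P\in\mathcal C_n}E_P\min\left\{M,\frac{n_1(\hat\theta-\theta)^2}{a^\top V^{\rm lab}a}\right\}.$$
The truncation at $M$ discards events of vanishing probability, as a comparison of asymptotic variances does. We call $\hat\theta$ **safe** if $\mathcal R(\hat\theta;\mathcal P)\le1$, and say that it **gains on** $\mathcal C$ if $\mathcal R(\hat\theta;\mathcal C)<1$. The classical estimator is safe. Safety is the guarantee of [1], required uniformly over a model in which the classical estimator is uniformly valid.

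### 2.3 Existing PB inference methods

CC subtracts from $\hat\beta^{\rm lab}$ a matrix multiple of $\hat\gamma^{\rm lab}-\hat\gamma^{\rm all}$, the difference between GLM fits of $\hat Y$ on the labeled and full samples. The two fits have the same limit if $p$ is constant or if $m$ follows the GLM. The second condition underlies the seemingly unrelated regression approach discussed in [1] and used in [6]. If both conditions fail, CC is generally inconsistent.

Under MCAR with $p=\pi$, the variance formulas of [1] for CC and PDC take the form
$$A\{C_{11}-(1-p)C_{12}\Omega^{-1}C_{12}\}A,\qquad \Omega=\operatorname{Var}[X\{\hat Y-g(X^\top\gamma)\}].$$
Here $\gamma$ is the limit of $\hat\gamma^{\rm all}$ for CC and is $\beta^*$ for PDC. The cross-covariance is $C_{12}$ in both cases because $E(\epsilon\mid X)=0$. The law of total variance gives $\Omega\succeq G$, so both variances are at least
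$$V^*=A\{C_{11}-(1-p)C_{12}G^{-1}C_{12}\}A.\tag{2}$$
CC attains $V^*$ when $m$ follows the GLM.

Later methods improve efficiency under MCAR [7, 8]. Others allow covariate-dependent labeling when the labeling probability is known [9], follows a correct parametric model [10], or can be estimated, together with the outcome regression, at a sufficient product rate [11–13]. None of these assumptions is made in $\mathcal P_n$.

## 3 Asymptotic analysis of safe estimators

A **reference law** is a fixed law $F$ of $(Y,Z,X)$ satisfying C.1 and C.2, with coefficient $\beta_0$ and prediction mean $m_0$, such that:

1. $|\beta_0|<L$ and $\|m_0\|_{(s)}<L$, and the infima of $\sigma_{12}$ and of the smallest eigenvalue of $\Sigma$ exceed $1/L$;
2. $\sigma_{11}(x)=\sigma^2g'(x^\top\beta_0)$ for some $\sigma^2$, and $\sigma_{12}$ has $r$ bounded continuous derivatives;
3. $E\{\operatorname{Var}(Y\mid Z,X)\mid X\}$ is bounded away from zero.

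The variance condition holds in logistic regression and in homoskedastic linear regression. It excludes gains that come merely from reweighting the labeled data. Let $P_F$ denote $F$ with MCAR labeling at rate $\pi$.

**Proposition 1 (Safe estimators cannot use the predictions).** *Suppose that $s\le d/4$ and $\nu<1+d/(4s)$. The following hold for every reference law $F$.*

*(a) Under $P_F$, every safe estimator satisfies*
$$\sqrt{n_1}\,(\hat\theta-\hat\theta^{\rm lab})\to0\quad\text{in probability}.\tag{3}$$

*(b) Suppose that, under $P_F$, $\sqrt{n_1}(\hat\theta-\theta,\hat\theta^{\rm lab}-\theta)$ has a centered normal limit in which $\hat\theta$ has strictly smaller variance. Then, for every $M$,*
$$\sup_{P\in\mathcal P_n}P(\sqrt{n_1}|\hat\theta-\theta|>M)\to1.$$

*(c) Suppose that an interval has asymptotic coverage at least 95% uniformly over $\mathcal P_n$. If the ratio of its length to that of the classical 95% Wald interval converges in $P_F$-probability to a constant, then that constant is at least one.*

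Part (a) assumes no regularity or asymptotic linearity. It applies even to estimators designed with $F$ in mind.

**Example 1** (Homoskedastic linear regression). *Let the covariates be uniform, $Y=X^\top\beta_0+\epsilon$, and $Z=\hat Y=X^\top\gamma_0+\eta$. Let $(\epsilon,\eta)$ be symmetric random signs with correlation $\rho\in(0,1)$, independent of $X$. For large $L$, this is a reference law with $P_F\in\mathcal M_n\cap\mathcal S_n$. CC is semiparametrically efficient here, and its variance is $1-(1-\pi)\rho^2$ times the classical variance. With $\pi=0.1$ and $\rho=0.95$, this ratio is about $0.19$. If $s\le d/4$, the ratio for every safe estimator is exactly one.*

The proof perturbs $p/\pi$ and $m$ by the same random signs on $K$ small cubes, with amplitudes $u$ and $v$. This shifts the predictions of labeled subjects relative to those of unlabeled subjects by about $uv$. When $uv\asymp n_1^{-1/2}$, the shift can cancel all that the unlabeled data reveal about a change in $\beta^*$. The perturbation of $p$ is undetectable if $n_1^2u^4\ll K$, and that of $m$ is undetectable if $n^2v^4\ll K$. Smoothness requires $v\ll K^{-s/d}$. With $u$ nearly constant, these conditions become
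$$\max(n_1^2,\ n^2/n_1^2)\ll K\ll n_1^{d/(2s)},$$
which explains both thresholds. The endpoint $s=d/4$ needs many cube sizes at once.

If one of the two perturbations is allowed to be detectable, the conclusion holds in further ranges along a sequence of laws.

**Proposition 2 (Lower bounds under one of the two conditions).** *Suppose that $\nu<d/(2s)$, that $F$ is a reference law, and that $\hat\theta$ is safe.*

*(a) If $s<d/4$, then (3) holds along some sequence $P_n\in\mathcal M_n$.*

*(b) If $\nu<1+d/(4s)$, then (3) holds under $F$ with some sequence of labeling probabilities $p_n$ satisfying $\|p_n/\pi-1\|_\infty\to0$.*

## 4 The pretested estimator

The construction above suggests testing whichever perturbation is detectable. Split the sample into parts $I_1$ and $I_2$ of size $n_0=\lfloor n/\log n\rfloor$ and a remainder $I_3$. They are used for a pilot fit, a test, and estimation, respectively.

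Given a fit $\hat m$, put $\hat\eta_i=\hat Y_i-\hat m(X_i)$, and let $\hat\epsilon_i$ be the classical residuals. With $\hat\beta^{\rm lab}$ and all sums computed on $I_3$, define
$$\hat\beta^{\rm PT}=\hat\beta^{\rm lab}-\hat A\hat C_{12}\hat G^{-1}\,n_1^{-1}\sum_iR_iX_i\hat\eta_i,\qquad \hat V=\hat A(\hat C_{11}-\hat C_{12}\hat G^{-1}\hat C_{12})\hat A.\tag{4}$$
The matrices $\hat A^{-1}$, $\hat C_{11}$ and $\hat C_{12}$ equal $n_1^{-1}\sum_ic_iR_iX_iX_i^\top$ with $c_i=g'(X_i^\top\hat\beta^{\rm lab})$, $\hat\epsilon_i^2$ and $\hat\epsilon_i\hat\eta_i$, respectively. Also $\hat G=n_1^{-1}\sum_i\hat\eta_i^2z_iz_i^\top$, for vectors $z_i$ given below.

*Level $j$* is the partition of $[0,1]^d$ into $K_j=2^{jd}$ equal cubes. The *series fit at level $J$* regresses $\hat Y$ by least squares on piecewise polynomials of degree at most $r$, using the unlabeled part of $I_3$. For this fit, $\sum_iR_iX_i\hat\eta_i$ is linear in the predictions, and $z_i$ is the coefficient of $\hat Y_i$.

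Let $\Pi_j$ be the projection in $L^2(dx)$ onto piecewise polynomials of degree at most $r+1$ at level $j$. We identify it with its kernel. The tests use
$$U=\frac1{n_0(n_0-1)}\sum_{i\ne i'\in I_2}W_iW_{i'}\,\mathcal K(X_i,X_{i'}).$$
If $U$ exceeds a threshold $\lambda$, we set $\hat C_{12}=0$ in (4), which returns the classical estimator. There are three cases.

**(I) $s>d/4$: test MCAR.** Use the series fit with $K_J\asymp n_1^{1/4}$. Let $\tilde p$ be the labeled fraction of $I_1$, and take
$$W_i=\frac{R_i-\tilde p}{\pi},\qquad \mathcal K=\sum_{j\ge0}\frac{2^{-jd/2}}{(j+1)^2}\,\Pi_j,\qquad\lambda=\frac{\log^2n}{n_1}.$$
At two distinct points, only finitely many terms of $\mathcal K$ are nonzero.

**(II) $\nu>1+d/(4s)$: test the prediction regression.** Let $\tilde\gamma$ be the GLM fit of $\hat Y$ on $I_1$, set to zero if there is no solution of norm at most $2L$. Take $\hat m(x)=g(x^\top\tilde\gamma)$, $z_i=R_iX_i$, and
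$$W_i=\hat Y_i-\hat m(X_i),\qquad\mathcal K=\Pi_J\ \text{ with }K_J\asymp n_1^{\kappa+\nu-1},\qquad\lambda=\frac1{n_1\log n}.$$

**(III) $\nu>d/(2s)$: no test.** Use the series fit with $K_J\asymp n/\log^2n$.

**Proposition 3 (Safety and efficiency of $\hat\beta^{\rm PT}$).** *In cases (I), (II) and (III), let $\mathcal C_n$ be $\mathcal M_n$, $\mathcal S_n$ and $\mathcal I_n$, respectively. The following hold for every $a\neq0$.*

*(a) Uniformly over $\mathcal P_n$,*
$$\frac{\sqrt{n_1}\,a^\top(\hat\beta^{\rm PT}-\beta^*)}{(a^\top\hat Va)^{1/2}}\Rightarrow N(0,1),\qquad a^\top\hat Va\le a^\top V^{\rm lab}a+o_p(1).$$
*In particular, the estimator is safe and its Wald intervals are uniformly valid.*

*(b) The estimator gains on $\mathcal C$.*

*(c) Uniformly over $\mathcal C_n\cap\mathcal M_n$, $\hat V=V^*+o_p(1)$. On these laws, the estimator is at least as efficient as CC and PDC.*

### 4.1 Relationship to the lower bounds

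**Corollary 3.1 (Sharp thresholds).** *Suppose that some reference law has $P_F\in\mathcal S_n$, as in Example 1. With $\kappa=d/(4s)$, the existence of a safe estimator that gains on each class is as follows.*

| Class | Exists if | Does not exist if |
|---|---|---|
| MCAR and correct prediction regression, $\mathcal M\cap\mathcal S$ | $\kappa<1$ or $\nu>1+\kappa$ | $\kappa\ge1$ and $\nu<1+\kappa$ |
| MCAR, $\mathcal M$ | $\kappa<1$ or $\nu>2\kappa$ | $\kappa\ge1$ and $\nu<2\kappa$ |
| Correct prediction regression, $\mathcal S$ | $\nu>\min(2\kappa,1+\kappa)$ | $\nu<\min(2\kappa,1+\kappa)$ |
| All informative laws, $\mathcal I$ | $\nu>2\kappa$ | $\nu<2\kappa$ |

*In particular, for fixed $\pi$, a safe estimator can gain under MCAR if and only if $s>d/4$. When it can, it can keep the entire CC gain.*

For fixed $\pi$ and $d/4<s<d/2$, the full gain is thus available under MCAR. By Proposition 2(b), it is nevertheless lost entirely under some labeling probabilities that converge uniformly to a constant. A minimax analysis over a neighborhood of $P_F$ would therefore miss the threshold $d/4$.

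## 5 Related literature

### 5.1 Functional estimation with rough nuisance functions

Robins and Ritov [14] showed that semiparametric bounds can be misleading without smoothness. The closest technical antecedent of our work is Robins et al. [15], building on Birgé and Massart [16]. They show that root-$n$ estimation of a mean with missing outcomes requires the smoothness of the regression and of the propensity score to sum to at least $d/2$. With a rough propensity score this reads $s\ge d/2$; see also [17]. Our line $\nu=2\kappa$ is the counterpart of this known threshold for unequal sample sizes, and is included to complete the table.

The use of common random signs comes from [15], and Lemma 1 below is a simple variant of their mixture inequality. Our problem differs in that a root-$n_1$ estimator always exists. We therefore need the exact limit experiment of the mixtures, and the thresholds $\kappa=1$ and $\nu=1+\kappa$ appear.

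### 5.2 Nonparametric testing

The minimax $L^2$ testing radius is $n^{-2s/(4s+d)}$ [18]. Equating it to $n_1^{-1/2}$ gives $\nu=1+\kappa$. Testing in a norm dual to a smoothness class has an elbow at $d/4$ [19], which is the mechanism behind case (I). The link between testing and adaptive inference is familiar from confidence bands [20], and U-statistics have been used to detect the bias of doubly robust estimators [21]. Our results show that these testing rates determine when predictions can be used safely, whether or not an estimator involves a test.

### 5.3 Combining unbiased and possibly biased estimators

An auxiliary estimator with arbitrary bias cannot improve a scalar unbiased estimator at no cost [22–25]. In that literature, the bias is a free parameter. In our model, labeled and unlabeled subjects have exactly the same law of $(Y,Z)$ given $X$. Propositions 1 and 3 identify when the data nevertheless behave as if there were a free bias. The last step of our lower bound is Hájek's uniqueness argument for locally minimax estimators [26].

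## 6 Discussion

The guarantee of [1] extends to unknown covariate-dependent labeling, at no asymptotic cost under MCAR, when $s>d/4$. Otherwise, even at the most favorable distributions, a safe gain requires further assumptions or a number of predictions that is at least about quadratic in the number of labels.

Uniformity is essential to the lower bounds, since a consistent test of MCAR would give a pointwise guarantee. The bounds concern one contrast at a time, as do the matrix comparisons in [1], and do not exclude shrinkage gains for a loss summed over coefficients. We do not settle the boundary cases $\nu=1+\kappa$ and $\nu=2\kappa$ in the table. Finally, the estimators in Section 4 were built to show sharpness, and we have not studied their finite-sample performance.

# Appendix: Theoretical results

## A.1 Basic facts

Constants in $\lesssim$ do not depend on $n$ or on $P\in\mathcal P_n$. In Section A.2 they may depend on $F$, $a$ and $t$. We prove uniform statements along arbitrary sequences of laws.

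Whitney's inequality [27] states that a continuous function on a cube is uniformly approximated by a polynomial of degree below $r$, with error at most a constant times its largest $r$th difference. Hence:

**(F1)** If $\|\varphi\|_{(s)}\lesssim1$, then $\varphi$ is uniformly within $O(2^{-js})$ of a piecewise polynomial of degree below $r$ at level $j$.

Taylor's theorem gives:

**(F2)** If $|\varphi|\lesssim b$ and its derivatives of order $r$ are $O(b\omega^r)$, then $|\nabla_h^r\varphi|\lesssim b\min\{1,(\omega|h|)^r\}$. For $\omega\ge1$, it follows that $\|\varphi\|_{(s)}\lesssim b\omega^s$.

To verify (1), note that $n_1^{-1}\sum_iR_iX_i\{Y_i-g(X_i^\top\beta)\}$ is the gradient of a concave function and is $O_p(n_1^{-1/2})$ at $\beta^*$. Its derivative there is $-A^{-1}+o_p(1)$ and is locally Lipschitz with an $O_p(1)$ constant. The eigenvalues of $A$ are bounded above and away from zero. Concavity gives a root within $O_p(n_1^{-1/2})$ of $\beta^*$, and a Taylor expansion gives (1). The same argument gives $\tilde\gamma-\gamma^*=O_p(n_0^{-1/2})$ on $\mathcal S_n$.

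## A.2 Results for safe estimators

**Lemma 1.** *Let $P$ be a law of $O$, and partition the covariate space into $K\ge n$ cells, each of probability $O(1/K)$. Let $\xi(x)$ be constant on cells, with independent uniform signs. Suppose that $|\Delta|,|\Delta'|\le1/2$, that both have conditional mean zero given $X$, and that*
$$E(\Delta^2\mid X),\ E(\Delta'^2\mid X)\le\mu_1\le1,\qquad E\{(\Delta-\Delta')^2\mid X\}\le\mu_2.$$
*Then the averages over $\xi$ of $\{(1+\xi\Delta)P\}^n$ and $\{(1+\xi\Delta')P\}^n$ have squared total variation distance $O(n^2\mu_1\mu_2/K)$.*

*Proof.* The covariates have the same law under both mixtures. Given the covariates, both mixtures factor over cells. In a cell with $N$ observations, the first has density
$$\tfrac12\Big\{\prod_i(1+\Delta_i)+\prod_i(1-\Delta_i)\Big\}=\sum_{|B|\text{ even}}\Delta_B\ \ge\ 2^{-N},\qquad \Delta_B=\prod_{i\in B}\Delta_i.$$
The functions $\Delta_B-\Delta'_B$ are orthogonal for distinct sets $B$. For $|B|\ge2$, telescoping bounds their squared norms by $N^2\mu_1\mu_2$. The squared Hellinger distance in the cell is therefore at most $4^NN^2\mu_1\mu_2\,1\{N\ge2\}$.

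Since $P(N=l)\le\{O(n/K)\}^l/l!$, the expectation of this bound is $O(\mu_1\mu_2n^2/K^2)$. Squared Hellinger distance is subadditive over products and bounds squared total variation. Summing over the cells proves the claim. ∎

### Proof of Propositions 1 and 2

**Step 1: Construction.** In this proof, $\epsilon$, $\eta$ and $\sigma_{kl}$ are defined under $F$. Let $A_0$ be the matrix $A$ at $P_F$, and let $\tau^2=\sigma^2a^\top A_0a$ be the classical variance there. For fixed $t\in\mathbb R$, put
$$\beta_t=\beta_0+\frac{t\sigma^2A_0a}{\tau\sqrt{n_1}},\qquad \alpha(x)=\frac{g(x^\top\beta_t)-g(x^\top\beta_0)}{\sigma_{11}(x)}=\frac{t\,a^\top A_0x}{\tau\sqrt{n_1}}+O(n_1^{-1}).$$
Then $a^\top\beta_t=a^\top\beta_0+t\tau/\sqrt{n_1}$. The function $\alpha$ and its derivatives up to order $r$ are $O(n_1^{-1/2})$.

Define the bounded functions
$$\zeta=E_F(\epsilon\mid Z,X),\qquad \chi=\zeta-\frac{E_F(\zeta^2\mid X)}{E_F\{(\epsilon-\zeta)^2\mid X\}}(\epsilon-\zeta).$$
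Under $F$, they satisfy
$$E(\chi\mid Z,X)=\zeta,\qquad E(\chi\mid X)=E(\chi\epsilon\mid X)=0,\qquad E(\chi\eta\mid X)=\sigma_{12}.\tag{5}$$

Let $\delta=1/\log\log n$. For each level $j$, choose a smooth $\psi_j$ with values in $[0,1]$ that vanishes near the boundaries of the cubes and equals one outside a set of measure $O(\delta)$. Its derivatives of order $l\le r$ can be taken to be $O\{(2^j/\delta)^l\}$. Let $\xi_j(x)$ assign uniform signs to the cubes, independently across cubes and levels.

For a set of levels $\mathcal J$, let $\psi$ be the average of the $\psi_j$, $j\in\mathcal J$. We choose functions $u_j,v_j$ with
$$\sum_{j\in\mathcal J}u_jv_j=(1-\pi)\alpha\psi\tag{6}$$
in one of three ways. Write $b=1/(\delta\sqrt{n_1})$.

- **Design A**, for Proposition 2(b) and for Proposition 1 with $\kappa>1$. Take one level with $K_j\asymp n_1^k$, where $\max(\nu,2\nu-2)<k<2\kappa$. For Proposition 1, also take $k>2$. Set $u_j=\delta$ and $v_j=(1-\pi)\alpha\psi_j/\delta$.
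- **Design B**, for Proposition 2(a). Take one level with $K_j\asymp n_1^k$, where $\max(\nu,2)<k<2\kappa$. Set $v_j=b\psi_j$ and $u_j=(1-\pi)\alpha/b$.
- **Design C**, for Proposition 1 with $\kappa=1$. Fix $\nu<k_1<k_2<2$ and take all levels with $n_1^{k_1}\le K_j\le n_1^{k_2}$, so that $|\mathcal J|\asymp\log n$. With $b_j=\delta^{1+s}2^{-js}=\delta^{1+s}K_j^{-1/4}$, set $v_j=b_j\psi_j$ and $u_j=(1-\pi)\alpha/(|\mathcal J|b_j)$.

The hypotheses of the propositions make these choices of exponents possible. Put $u=\sum_j\xi_ju_j$ and $v=\sum_j\xi_jv_j$. Under the law $P_{t,\xi}$, the labeling probability is $\pi(1+u)$, and $(Y,Z,X)$ has density
$$D=1+\alpha(\epsilon-\chi)+(\pi\alpha\psi+v)\chi$$
with respect to $F$.

**Step 2: The laws belong to the model.** In Designs A and B, $|u|\lesssim\delta$ and $|v|\lesssim b$. In Design C, $|u|\lesssim\delta^{-1-s}n_1^{k_2/4-1/2}$ and $|v|\le\sum_jb_j$. Thus $u\to0$ and $D\to1$ uniformly. By (5), the law of $X$ is unchanged, and
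$$E(Y\mid X)=g(X^\top\beta_t),\qquad m=m_0+(\pi\alpha\psi+v)\sigma_{12}.$$

In Designs A and B, (F2) gives $\|m-m_0\|_{(s)}\lesssim\delta^{-1-s}n_1^{ks/d-1/2}\to0$. In Design C, the same bound with $k=k_2$ applies to $\pi\alpha\psi\sigma_{12}$. For the remaining term, $r>s$ gives
$$|\nabla_h^r(v\sigma_{12})|\lesssim\delta^{1+s}\sum_j2^{-js}\min\{1,(2^j|h|/\delta)^r\}\lesssim\delta|h|^s.$$
Hence, for each $t$ and all large $n$, every $P_{t,\xi}$ lies in $\mathcal I_n$. Moreover, $a^\top V^{\rm lab}a\to\tau^2$ uniformly in $\xi$.

**Step 3: One observation.** Let $\pi'=\pi/(1-\pi)$. By (5), the density of $O$ under $P_{t,\xi}$ with respect to $P_F$ is
$$R(1+u)D+(1-R)(1-\pi'u)\{1+(\pi\alpha\psi+v)\zeta\}.\tag{7}$$
By (6), the average of $uv$ over the signs is $(1-\pi)\alpha\psi$. The average of (7) is therefore
$$1+R\alpha\epsilon-R\alpha(1-\psi)\chi.$$
In particular, it does not depend on $t$ when $R=0$.

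Define $P'_{t,\xi}$ by adding $R\alpha(1-\psi)\chi$ to (7). This term has conditional mean zero given $X$ and second moment $O(\pi\delta/n_1)=O(\delta/n)$. The $n$-fold products of $P_{t,\xi}$ and $P'_{t,\xi}$ are thus within $O(\sqrt\delta)$ in total variation. The density of $P'_{t,\xi}$ has sign average
$$\ell_t=1+R\alpha\epsilon.$$

**Step 4: The whole sample.** Let $Q_t$ be the average of $P_{t,\xi}^n$ over the signs, and let $\Lambda_t=\prod_i\ell_t(O_i)$. Put $Q=Q_0$ in Designs A and B, and $Q=P_F^n$ in Design C. We claim that
$$\mathrm{TV}(Q_t,\Lambda_tQ)\to0\quad\text{for every }t.\tag{8}$$

In Designs A and B, $P'_{t,\xi}$ has density $\ell_t+\xi_j\Delta_t$, where
$$\Delta_t=u_j\{R-\pi'(1-R)\}+v_j\{R\chi+(1-R)\zeta\}+O\{\delta n_1^{-1/2}(R+\pi)\}.$$
The measure $\Lambda_tQ_0$ is the mixture of products of the densities $\ell_t(1+\xi_j\Delta_0)$. These integrate to one given $X$, because $E(R\epsilon\mid X)=0$ under $P_{0,\xi}$. We may therefore apply Lemma 1 with $P=\ell_tP_F$, $\Delta=\Delta_t/\ell_t$, $\Delta'=\Delta_0$ and $\mu_1\lesssim\pi\delta^2+b^2$.

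In Design A, $u_j$ does not depend on $t$, so $\mu_2\lesssim b^2$. In Design B, $v_j$ does not depend on $t$, so $\mu_2\lesssim\pi\delta^2$. Since $n^2\pi\delta^2b^2=n$, the squared distances are at most constant multiples of
$$\frac{n+n^2/(\delta^4n_1^2)}{K_j}\quad\text{and}\quad\frac{n+n_1^2}{K_j},$$
respectively. Both tend to zero by the choice of $k$, which proves (8) in these designs. In Design A with $k>2$, Lemma 1 with $P=P_F$, $\Delta=\Delta_0$ and $\Delta'=0$ also gives
$$\mathrm{TV}(Q_0,P_F^n)^2\lesssim n_1^2/K_j\to0.\tag{9}$$

In Design C, order the levels, and let $\varphi_i$ be the density of $P'_{t,\xi}$ averaged over the signs of the first $i$ levels. Each $\varphi_i$ integrates to one given $X$ and is uniformly close to one. If $j$ is the $i$th level, then (7) and $\xi_j^2=1$ give
$$\varphi_{i-1}=\varphi_i+\xi_j\Delta^{(j)},\qquad|\Delta^{(j)}|\lesssim(R+\pi)|u_j|+b_j.$$
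Here $\varphi_i$ and $\Delta^{(j)}$ involve only the signs of later levels.

Condition on those signs and apply Lemma 1 with $P=\varphi_iP_F$, $\Delta=\Delta^{(j)}/\varphi_i$ and $\Delta'=0$. The mixtures of $n$-fold products of $\varphi_{i-1}$ and of $\varphi_i$ then differ in total variation by at most a constant times
$$\frac{n(\pi\|u_j\|_\infty^2+b_j^2)}{\sqrt{K_j}}\lesssim\frac1{|\mathcal J|^2\delta^{2+2s}}+\frac n{K_j}.$$
The sum over levels is $O(|\mathcal J|^{-1}\delta^{-2-2s}+n/n_1^{k_1})\to0$. The last density is $\ell_t$, so (8) follows.

**Step 5: The limit experiment.** Let
$$S_n=\frac1{\tau\sqrt{n_1}}\sum_iR_i\epsilon_i\,a^\top A_0X_i,\qquad T_n=\frac{\sqrt{n_1}(\hat\theta-a^\top\beta_0)}\tau.$$
Under $P_F$, and uniformly under the $P_{0,\xi}$, the variables $R_i\alpha(X_i)\epsilon_i$ are centered and $O(n_1^{-1/2})$, and their variances sum to $t^2+o(1)$. Hence, under $Q$,
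$$S_n\Rightarrow N(0,1),\qquad\log\Lambda_t=tS_n-t^2/2+o_p(1).$$
By (1), $S_n$ differs from $\sqrt{n_1}(\hat\theta^{\rm lab}-a^\top\beta_0)/\tau$ by $o_p(1)$.

Consider any subsequence along which $(T_n,S_n)\Rightarrow(T,S)$ under $Q$, allowing $T\in[-\infty,\infty]$. By (8) and Le Cam's third lemma [28, Theorem 6.6], the limit under $Q_t$ has density $e^{tS-t^2/2}$ with respect to the limit under $Q$. In this limiting family, $S$ is sufficient and has law $N(t,1)$.

Suppose that $\hat\theta$ is safe. Step 2 gives $E_t\min\{M,(T-t)^2\}\le1$ for all $M$ and $t$. Letting $M\to\infty$,
$$E_t\{E(T\mid S)-t\}^2+E_t\operatorname{Var}(T\mid S)\le1\quad\text{for all }t.$$
The observation $S$ is admissible for a scalar normal mean under squared error [29]. The first term must therefore equal one for all $t$, so $T$ is a function of $S$. Unless $T=S$ almost surely, $(T+S)/2$ would have risk strictly below one for all $t$, again contradicting admissibility. As the subsequence was arbitrary, (3) holds under $Q$.

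In the setting of Proposition 1, $Q$ equals $P_F^n$ or satisfies (9). This proves Proposition 1(a). For Proposition 2, choose for each $n$ signs at which $E\min(1,\sqrt{n_1}|\hat\theta-\hat\theta^{\rm lab}|)$ is at most its average. In Design B, $P_{0,\xi}$ is MCAR. In Design A, it is $F$ with labeling probability $\pi(1+\delta\xi_j)$. This proves both parts.

For Proposition 1(b), $(T,S)$ is normal under $t=0$, with $\operatorname{Var}T<1$ and hence covariance $c<1$. Under $Q_t$, $T_n-t$ converges to $N((c-1)t,\operatorname{Var}T)$. The supremum over $\mathcal P_n$ is at least the probability under $Q_t$, and letting $t\to\infty$ proves the claim.

For Proposition 1(c), let $\hat\theta$ be the midpoint of the interval. Let $c$ be the limit of its half-length multiplied by $\sqrt{n_1}/\tau$. By (8) and contiguity, this limit also holds under each $Q_t$. Thus $P_t(|T-t|\le c')\ge0.95$ for every $t$ and every $c'>c$. Under the prior $t\sim N(0,\omega^2)$, the posterior is normal with variance $\omega^2/(1+\omega^2)$, so
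$$0.95\le2\Phi\big(c'\sqrt{1+\omega^{-2}}\big)-1.$$
Letting $\omega\to\infty$ and $c'\downarrow c$ gives $c\ge\Phi^{-1}(0.975)$. ∎

## A.3 Results for the pretested estimator

Sums over observations now run over $I_3$, whose size is $n\{1-o(1)\}$. Let $\mathcal D=(X_i,R_i)_{i\in I_3}$. Pilot values from $I_1$ are treated as fixed.

**Lemma 2.** *Suppose that the $z_i$ are functions of $\mathcal D$, with $z_i=X_i$ when $R_i=1$. Suppose also that:*

*(i) with probability tending to one, $\max_i|z_i|\lesssim1$ and $\sum_i|z_i|\lesssim n_1$;*

*(ii) $\sum_i|z_i|^2(\hat m-m)^2(X_i)=o_p(n_1)$;*

*(iii) $B_n:=\sum_iR_iX_i\hat\eta_i-\sum_iz_i\eta_i=o_p(\sqrt{n_1})$.*

*Then the estimator (4), computed without a test, has the normal limit in Proposition 3(a), and*
$$\hat V=A\{C_{11}-C_{12}(G+\Gamma)^{-1}C_{12}\}A+o_p(1),\qquad\Gamma=n_1^{-1}\sum_i(1-R_i)\sigma_{22}(X_i)z_iz_i^\top.\tag{10}$$

*Proof.* By C.3, given $\mathcal D$ the pairs $(\epsilon_i,\eta_i)$ are independent, bounded and centered, with covariances $\Sigma(X_i)$. By (i), (ii) and the Cauchy–Schwarz inequality, the residuals in $\hat C_{11}$, $\hat C_{12}$ and $\hat G$ may be replaced by the true errors. Chebyshev's inequality then shows that $\hat A,\hat C_{11},\hat C_{12},\hat G$ are within $o_p(1)$ of $A,C_{11},C_{12},G+\Gamma$. By (1) and (iii),
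$$\sqrt{n_1}(\hat\beta^{\rm PT}-\beta^*)=n_1^{-1/2}A\sum_i\{R_iX_i\epsilon_i-C_{12}(G+\Gamma)^{-1}z_i\eta_i\}+o_p(1).$$
Given $\mathcal D$, the normalized summands are independent and $O(n_1^{-1/2})$. Their total covariance is the matrix in (10), up to $o_p(1)$. By C.5, the labeled terms alone keep its eigenvalues away from zero. The Lindeberg theorem, applied conditionally, completes the proof. ∎

**Lemma 3.** *If $K=K_J\to\infty$ and $K\lesssim n/\log^2n$, the series fit satisfies (i) and (ii). Let $\tilde m$ be the same fit applied to the values $m(X_i)$. Then, with probability tending to one,*
$$B_n=\sum_iR_iX_i(m-\tilde m)(X_i),\qquad\|m-\tilde m\|_\infty\lesssim K^{-s/d}.\tag{11}$$
*Under MCAR, $G+\Gamma=G/(1-p)+o_p(1)$.*

*Proof.* Let $e(x)$ be the vector of an $L^2(dx)$-orthonormal basis of the fitting space, with each element supported on one cube. Then $|e(x)|^2\lesssim K$. Put $e_i=e(X_i)$ and $H=n^{-1}\sum_i(1-R_i)e_ie_i^\top$. This matrix is block diagonal with blocks of fixed size. By Bernstein's inequality and a union bound, with probability tending to one, $H\succeq I/(2L^2)$, every cube contains $O(n/K)$ observations, and $\sum_iR_i\lesssim n_1$. We work on this event.

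For an unlabeled subject,
$$z_i=-n^{-1}\sum_lR_lX_l\,e_l^\top H^{-1}e_i.$$
Its norm is at most $O(K/n)$ times the number of labels in its cube, which gives (i).

The fit at any point uses $O(n/K)$ weights of size $O(K/n)$ and reproduces polynomials. Linearity and (F1) then give (11). Hoeffding's inequality and a union bound give $\|\hat m-\tilde m\|_\infty=O_p(\sqrt{K\log n/n})=o_p(1)$, and (ii) follows.

Now suppose that $p$ is constant. The components of $X$ lie in the fitting space, so for unlabeled $i$,
$$z_i+\frac p{1-p}X_i=-\frac1{1-p}E_nH^{-1}e_i,\qquad E_n=n^{-1}\sum_l(R_l-p)X_le_l^\top.$$
The squared norms of these vectors sum to $O(n\|E_n\|_{\rm F}^2)=O_p(\pi K)=o_p(n_1)$. Substituting $-pX_i/(1-p)$ for $z_i$ in $\Gamma$ gives $\Gamma=pG/(1-p)+o_p(1)$. ∎

**Lemma 4.** *Let $\mathcal K$ be positive semidefinite with bounded operator norm and finite Hilbert–Schmidt norm. Put $h=f\,E(W\mid X=\cdot)$ and $q=\langle h,\mathcal Kh\rangle$. Suppose that $f\,E(W^2\mid X=\cdot)\le\mu$ and*
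$$\frac{\lambda n_0}{\mu\max(1,\|\mathcal K\|_{\rm HS})}\to\infty.$$
*With probability tending to one, $U\le\lambda$ if $q\le\lambda/2$, and $U>\lambda$ if $q>2\lambda$.*

*Proof.* We have $EU=q$ and $\|\mathcal Kh\|_2^2\lesssim q$. The variance formula for U-statistics gives
$$\operatorname{Var}U\lesssim\mu q/n_0+\mu^2\|\mathcal K\|_{\rm HS}^2/n_0^2=o\{\max(q,\lambda)^2\}.$$
Apply Chebyshev's inequality. ∎

### Proof of Proposition 3

We show that Lemma 2 applies whenever $q\le2\lambda$, and that the test accepts on $\mathcal C_n$.

**Case (I).** With probability tending to one, $\tilde p\le\min\{2L\pi,1-1/(2L)\}$. Fix such a value. Then $h=(p-\tilde p)f/\pi$, and we may take $\mu\asymp1/\pi$. Since $\|\Pi_j\|_{\rm HS}\lesssim2^{jd/2}$, the kernel has bounded Hilbert–Schmidt norm. Lemma 4 applies because $\lambda n_0\pi\asymp\log n$. Under MCAR, $q=O_p\{1/(n_0\pi)\}=o_p(\lambda)$, so the test accepts with probability tending to one.

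Now let $p$ be arbitrary and suppose that $q\le2\lambda$. By Lemma 3, only (iii) needs proof. The normal equations give $\sum_i(1-R_i)X_i(m-\tilde m)(X_i)=0$, so
$$(1-\tilde p)B_n=\sum_i(R_i-\tilde p)X_i(m-\tilde m)(X_i).\tag{12}$$

Let $m^\circ$ be the projection of $m$ onto the fitting space in $L^2\{(1-p)f\,dx\}$. Then $\|m-m^\circ\|_2\lesssim K^{-s/d}$ and $\tilde m-m^\circ=e^\top\vartheta$, where
$$\vartheta=H^{-1}n^{-1}\sum_i(1-R_i)e_i(m-m^\circ)(X_i)=O_p(\sqrt{K/n}),$$
because the summands are centered. Write $\sum^c$ for a sum minus its expectation. The right side of (12) equals
$$|I_3|\pi\int x(m-\tilde m)h\,dx+{\sum}^c(R_i-\tilde p)X_i(m-m^\circ)(X_i)-\Big\{{\sum}^c(R_i-\tilde p)X_ie_i^\top\Big\}\vartheta.$$
The second term is $O_p(\sqrt{n_1}K^{-s/d})$ and the third is $O_p(\sqrt{n_1K}\sqrt{K/n})$. Both are $o_p(\sqrt{n_1})$, as $K\asymp n_1^{1/4}$.

For the first term, let $\varphi$ be a component of $x(m-\tilde m)$. By (11) and (F1), $\|\varphi\|_2\lesssim2^{-Js}$ and $\|\varphi-\Pi_j\varphi\|_2\lesssim2^{-js}$ for $j\ge J$. The definition of $\mathcal K$ gives $\|\Pi_jh\|_2\le(j+1)2^{jd/4}\sqrt q$. Expanding $\varphi=\Pi_J\varphi+\sum_{j>J}(\Pi_j-\Pi_{j-1})\varphi$, we obtain
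$$\Big|\int\varphi h\Big|\lesssim\sqrt q\sum_{j\ge J}(j+1)2^{-j(s-d/4)}\lesssim\frac{\log^2n}{\sqrt{n_1}}\,2^{-J(s-d/4)}=o(n_1^{-1/2}).$$
The last two steps use $s>d/4$ and the polynomial growth of $2^J$. This proves (iii).

**Case (II).** Put $\varphi=m-\hat m$, so that $\|\varphi\|_{(s)}\lesssim1$, $h=\varphi f$ and $q=\|\Pi_J(\varphi f)\|_2^2$. Lemma 4 applies with $\mu\asymp1$, because
$$\lambda n_0/\sqrt{K_J}=n_1^{(\nu-1-\kappa)/2+o(1)}\to\infty.$$
On $\mathcal S_n$, $q=O_p(1/n_0)=o_p(\lambda)$, so the test accepts with probability tending to one.

For any law in $\mathcal P_n$, (F1) gives
$$L^{-1}\|\varphi\|_2^2\le\langle\Pi_J\varphi,\Pi_J(\varphi f)\rangle+\langle\varphi-\Pi_J\varphi,\varphi f\rangle\lesssim\|\varphi\|_2\big(\sqrt q+K_J^{-s/d}\big).$$
If $q\le2\lambda$, then $\|\varphi\|_2=o(n_1^{-1/2})$, since $\kappa+\nu-1>2\kappa$. Conditions (i) and (ii) follow at once. Also $B_n=\sum_iR_iX_i\varphi(X_i)$ satisfies $E|B_n|\lesssim n_1\|\varphi\|_2=o(\sqrt{n_1})$, which is (iii). Here $\Gamma=0$ and $\pi\to0$, so $G+\Gamma=G/(1-p)+o(1)$ under MCAR.

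**Case (III).** By (11), with probability tending to one, $|B_n|\lesssim n_1K_J^{-s/d}=o(\sqrt{n_1})$, because $\nu s/d>1/2$.

**Conclusion.** Condition on $I_1$ and $I_2$, which are independent of $I_3$. The event that a test accepts while $q>2\lambda$ has vanishing probability. Outside it, either the estimator is classical or Lemma 2 applies. In both situations the statements in (a) hold, and they imply safety.

On $\mathcal C_n$, the augmentation is used with probability tending to one. There $\sigma_{12}\ge1/L$ keeps the eigenvalues of $C_{12}$ away from zero, while (i) bounds $\Gamma$. Thus (10) is below $V^{\rm lab}$ by a fixed positive multiple of the identity, which proves (b). Substituting $G+\Gamma=G/(1-p)+o_p(1)$ in (10) and comparing with (2) proves (c). ∎

### Proof of Corollary 3.1

Existence follows from Proposition 3. If (3) holds along a sequence of laws in $\mathcal C_n$, then (1) gives $\mathcal R(\hat\theta;\mathcal C)\ge1$. Non-existence in the first row therefore follows from Proposition 1(a). The second row follows from Proposition 2(a) when $\kappa>1$ and from the first row when $\kappa=1$. The third follows from Proposition 2(b). The fourth follows from the second when $\kappa\ge1$ and from the third when $\kappa<1$. ∎

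## References

1. Gronsbell J, Gao J, McCaw ZR, Shi Y, Cheng D. Another look at statistical inference with machine learning-imputed data. arXiv:2411.19908.
2. Angelopoulos AN, Bates S, Fannjiang C, Jordan MI, Zrnic T. Prediction-powered inference. *Science*. 2023.
3. Chen YH, Chen H. A unified approach to regression analysis under double-sampling designs. *J R Stat Soc B*. 2000.
4. Gan F, Liang W, Zou C. Prediction de-correlated inference: a safe approach for post-prediction inference. *Aust N Z J Stat*. 2024.
5. Chen X, Yang CH, Wu Z, Mukherjee B. Prediction-based inference in electronic health record (EHR)-linked biobanks with clinically informative outcomes. arXiv:2603.14356.
6. McCaw ZR, Gao J, Lin X, Gronsbell J. Synthetic surrogates improve power for genome-wide association studies of partially missing phenotypes in population biobanks. *Nat Genet*. 2024.
7. Xu Z, Witten D, Shojaie A. A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.
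8. Ji W, Lei L, Zrnic T. Predictions as surrogates: revisiting surrogate outcomes in the age of AI. arXiv:2501.09731.
9. Kluger DM, Lu K, Zrnic T, Wang S, Bates S. Prediction-powered inference with imputed covariates and nonuniform sampling. arXiv:2501.18577.
10. Chen X, McCormick T, Mukherjee B, Wu Z. A unified framework for inference with general missingness patterns and machine learning imputation. arXiv:2508.15162.
11. Kallus N, Mao X. On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. arXiv:2003.12408.
12. Ying C, Jin J, Guo Y, Li X, Liang M, Zhao J. Towards the efficient inference by incorporating automated computational phenotypes under covariate shift. arXiv:2505.22632.
13. Testa L, Xu Q, Lei J, Roeder K. Semiparametric semi-supervised learning for general targets under distribution shift and decaying overlap. arXiv:2505.06452.
14. Robins JM, Ritov Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat Med*. 1997.
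15. Robins J, Tchetgen Tchetgen E, Li L, van der Vaart A. Semiparametric minimax rates. *Electron J Stat*. 2009.
16. Birgé L, Massart P. Estimation of integral functionals of a density. *Ann Stat*. 1995.
17. Armstrong TB, Kolesár M. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica*. 2021.
18. Ingster YI, Suslina IA. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer; 2003.
19. Tang R, Yang Y. Minimax nonparametric two-sample test under adversarial losses. *AISTATS*. 2023.
20. Hoffmann M, Nickl R. On adaptive inference and confidence bands. *Ann Stat*. 2011.
21. Liu L, Mukherjee R, Robins JM. On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. *Stat Sci*. 2020.
22. Bickel PJ. Parametric robustness: small biases can be worthwhile. *Ann Stat*. 1984.
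23. Chen S, Zhang B, Ye T. Minimax rates and adaptivity in combining experimental and observational data. arXiv preprint. 2021.
24. Oberst M, et al. Understanding the risks and rewards of combining unbiased and possibly biased estimators, with applications to causal inference. arXiv:2205.10467.
25. Armstrong TB, Kline P, Sun L. Adapting to misspecification. arXiv:2305.14265.
26. Hájek J. Local asymptotic minimax and admissibility in estimation. *Proc Sixth Berkeley Symp*. 1972.
27. Dekel S, Leviatan D. Whitney estimates for convex domains with applications to multivariate piecewise polynomial approximation. *Found Comput Math*. 2004.
28. van der Vaart AW. *Asymptotic Statistics*. Cambridge University Press; 1998.
29. Blyth CR. On minimax statistical decision procedures and their admissibility. *Ann Math Stat*. 1951.
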